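# Notes on the optimal barrier parameter in p-order cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $1<p<\infty$ and $l\ge2$, let $\nu_{p,l}$ be the infimum of the parameters of logarithmically homogeneous self-concordant barriers for the cone $\{(r,x)\in\mathbf R\times\mathbf R^l:\|x\|_p\le r\}$. This number lies between $2$ and $l+1$, and we estimate its distance from both ends.

With $\delta=|1-2/p|$, we prove that $\nu_{p,l}-2$ has order $\delta l^{1/3}+\delta^3l$, up to absolute constants. The upper bound extends to a constraint $\|Ax\|_p\le r$, with the rank of $A$ in place of $l$.

With $p^*=\max\{p,p/(p-1)\}$, we prove that $\nu_{p,l}\ge(1-10\sqrt{\ln p^*/p^*})\,l$. On the other hand, for fixed $p$ and $l\to\infty$ we construct barriers with parameter $(c(p)+o(1))\,l$, where $c(p)\le\exp(-\sqrt{8/p^*})$ is explicit. For example, $c(4)=3/64$.

## 1 Introduction

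We consider optimization problems of the form

$$\begin{array}{lll}(P)&\text{minimize}&f^Tx\\&\text{subject to}&\|A^jx-b^j\|_{p_j}\le c_j^Tx-h_j,\quad j=1,\dots,k,\end{array}$$

where $1<p_j<\infty$. Each constraint requires an affine image of $x$ to lie in a $p$-order cone

$$K_{p,l}:=\{(r,x)\in\mathbf R\times\mathbf R^l:\ \|x\|_p\le r\}.$$

The iteration bound of a short-step interior-point method is proportional to the square root of the barrier parameter, so one wants this parameter to be small.

Andersen, Roos and Terlaky [1, Theorem 3.1] obtained the parameter $4l+1$ for a lifted description of $K_{p,l}$. The best published upper bound we know for $p\ne2$ is the dimension $l+1$, whereas the value for $p=2$ is $2$. This note describes how the optimal parameter $\nu_{p,l}$ leaves the value $2$ as $p$ leaves $2$, and how $\nu_{p,l}/l$ approaches $1$ when $l$ is large and $p$ tends to $1$ or $\infty$.

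Throughout, $1<p<\infty$ and

$$\delta:=\Big|1-\frac2p\Big|,\qquad p^*:=\max\Big\{p,\frac p{p-1}\Big\},\qquad \beta:=\frac1{p^*},\qquad\alpha:=1-\beta .$$

Section 2 collects the facts about barriers that we need. Section 3 constructs two barriers, and Section 4 proves two lower bounds. They are combined into the main theorem in Section 5.

## 2 Self-concordant barriers

Let $K$ be a closed pointed convex cone with nonempty interior and dimension at least two. In this note a *barrier with parameter $\nu$* is a $C^3$ function $F$ on $\operatorname{int}K$ that has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies

$$F(tw)=F(w)-\nu\ln t,\qquad |D^3F(w)[h,h,h]|\le2\,D^2F(w)[h,h]^{3/2}.\tag{1}$$

If the inequality holds only with $2\Gamma$ in place of $2$, then $\Gamma^2F$ is a barrier with parameter $\Gamma^2\nu$. We write $\nu(K)$ for the infimum of all parameters, so that $\nu_{p,l}=\nu(K_{p,l})$.

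At a point $w\in\operatorname{int}K$ we put $\langle h,k\rangle:=D^2F(w)[h,k]$ and $\|h\|^2:=\langle h,h\rangle$. The Euclidean and Frobenius norms are denoted by $|\cdot|$. The following facts are standard [13, Chapter 2].

* **(B1)** $\langle w,h\rangle=-DF(w)[h]$, $\ \|w\|^2=\nu\ge2$, and $D^3F(w)[w,h,k]=-2\langle h,k\rangle$.
* **(B2)** If $\|h\|\le1$, then $w+h\in K$. Hence a functional $n=\langle N,\cdot\rangle$ that is nonnegative on $K$ satisfies $\|N\|\le n(w)$.
* **(B3)** $\|P\|\le\langle w,P\rangle$ for all $P\in K$.
* **(B4)** The conjugate of $F$ gives a barrier with the same parameter for the dual cone. In particular $\nu_{p,l}=\nu_{q,l}$ when $1/p+1/q=1$.

We also use the theorem of Hildebrand [7] and Fox [5] that $\nu(K)\le\dim K$.

Our functions will be defined by optimizing over auxiliary variables. We differentiate them with the following familiar lemma (compare [14, Lemma 3]).

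**Lemma 2.1** *Let $\Theta(y,\omega)$ be $C^3$, let $\omega(y)$ be a continuous branch of solutions of $\Theta_\omega=0$ along which $\Theta_{\omega\omega}$ is nonsingular, and let $F(y):=\Theta(y,\omega(y))$. Then $F$ is $C^3$. Its second and third derivatives in a direction $h$ equal those of $\Theta$ in the direction $(h,\dot\omega)$, where $\dot\omega$ is the stationary point of the quadratic $\dot\omega\mapsto D^2\Theta[(h,\dot\omega),(h,\dot\omega)]$. In particular,*

$$D^2F[h,h]=\Theta_{yy}[h,h]-\Theta_{\omega\omega}[\dot\omega,\dot\omega].\tag{2}$$

**Proof:** By the implicit function theorem $\omega(\cdot)$ is $C^2$ and $D\omega[h]=\dot\omega$. Hence $DF=\Theta_y$ is $C^2$. The point $\omega+\tau\dot\omega$ is within $O(\tau^2)$ of the stationary point $\omega(y+\tau h)$, so $\Theta(y+\tau h,\omega+\tau\dot\omega)=F(y+\tau h)+O(\tau^4)$. Formula (2) is the value of the quadratic at its stationary point. □

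## 3 Upper bounds

The barrier in [1], like the earlier one of Xue and Ye [15], has a parameter linear in $l$. It treats each coordinate by a three-dimensional power cone. The parameter of that cone was $4$ in [1, 12] and $3$ in Chares [4], and Zhang, Fu and Dai [16] have shown that its optimal value is $3/(1+\beta)$. A sum of $l$ such barriers has parameter at least $2l$. The constructions below avoid paying for each coordinate separately.

### 3.1 A barrier that depends on the rank

Let $A\in\mathbf R^{l\times d}$ have rank $d$ and nonzero rows $a_i^T$, and let $K_A:=\{(r,x):\|Ax\|_p\le r\}$. Put

$$\kappa:=\frac p2-1,\qquad\epsilon:=|\kappa|=\frac{p\delta}2,\qquad\kappa_-:=\max\{-\kappa,0\}<\frac12,\qquad T:=\frac1{d^{2/3}+2\epsilon d}.$$

Note that $\epsilon Td<1/2$. For $s>0$ and a positive definite $d\times d$ matrix $M$, define

$$\Theta:=\frac{sr}p\sum_{i=1}^l\Big(\frac{(a_i^Tx)^2}{r^2}+\frac{a_i^TMa_i}{sr}\Big)^{p/2}-\frac T2\ln\det M-\frac{sr}p+\ln s-\ln r,$$

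$$U(r,x,s):=\min_{M\succ0}\Theta,\qquad F(r,x):=\max_{s>0}U(r,x,s).$$

At $x=0$ the inner problem defines the ellipsoid of Lewis [10]. Lewis weights were first used in barriers by Lee and Sidford [9], for polytopes.

**Proposition 3.1** *Let*

$$\Gamma:=\frac{1+7000(1+\epsilon)^4\,\epsilon\,(T^{-1/2}+Td)}{\min\{p-1,\,1-\epsilon Td\}^{3/2}}.$$

*Then $\Gamma^2F$ is a barrier for $K_A$ with parameter $2\Gamma^2\le2+C_p(\delta d^{1/3}+\delta^3d)$. The constant $C_p$ depends only on $p$ and is bounded on compact subsets of $(1,\infty)$.*

**Proof:** Replacing $(r,x,s)$ by $(tr,tx,s/t)$ lowers $\Theta$ by $2\ln t$. So $F$ is logarithmically homogeneous with parameter $2$, and it suffices to work at $r=1$.

*The inner problem.* Since $A$ has rank $d$, $\Theta$ tends to $+\infty$ when $M$ becomes singular or unbounded. Hence a minimizer exists. At any stationary point $M$ put

$$u_i:=a_i^Tx,\quad n_i:=\frac{a_i^TMa_i}s,\quad z_i:=u_i^2+n_i,\quad w_i:=sz_i^\kappa,\quad\lambda_i:=\frac{w_in_i}T,\quad e_i:=\frac{M^{1/2}a_i}{|M^{1/2}a_i|}.$$

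Stationarity means $\sum z_i^\kappa a_ia_i^T=TM^{-1}$, that is, $\sum\lambda_ie_ie_i^T=I$. In particular $\sum\lambda_i=d$.

Consider the line through this point given by

$$1+\tau\rho,\qquad x+\tau(\rho x+\eta),\qquad s(1+\tau\sigma),\qquad M^{1/2}(I+\tau Y)M^{1/2},$$

with $Y$ symmetric. Put $v_i:=a_i^T\eta$, $b_i:=e_i^TYe_i$, $\mu:=\sigma+\rho$ and $V^2:=\sum w_iv_i^2=sT\,\eta^TM^{-1}\eta$. The Cauchy–Schwarz inequality gives

$$v_i^2\le\frac{n_iV^2}T,\qquad\sum\lambda_ib_i^2\le\sum\lambda_i|Ye_i|^2=|Y|^2.\tag{3}$$

Let $L(\tau):=(1+\tau\sigma)(1+\tau\rho)$. Along the line, $z_i$ becomes

$$\Big(u_i+\frac{\tau v_i}{1+\tau\rho}\Big)^2+\frac{n_i(1+\tau b_i)}{L(\tau)}=:z_i\,(1+y_i(\tau)),$$

where $y_i(\tau)=y_{i1}\tau+y_{i2}\tau^2+O(\tau^3)$ and

$$z_iy_{i1}=2u_iv_i+n_i(b_i-\mu),\qquad z_iy_{i2}=v_i^2-2\rho u_iv_i+n_i(\sigma^2+\sigma\rho+\rho^2-\mu b_i).$$

Write $(1+y)^{p/2}/p=1/p+y/2+\chi(y)$, so that $\chi(y)=\frac\kappa4y^2+\frac{\kappa(\kappa-1)}{12}y^3+O(y^4)$. Using $\sum\lambda_ib_i=\operatorname{tr}Y$ we obtain

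$$\begin{aligned}\Theta(\tau)={}&\text{const}+c_0L(\tau)+c_1\tau(1+\tau\sigma)+\frac{\tau^2V^2}2\cdot\frac{1+\tau\sigma}{1+\tau\rho}+\ln\frac{1+\tau\sigma}{1+\tau\rho}\\&+\frac T2\big(\tau\operatorname{tr}Y-\ln\det(I+\tau Y)\big)+L(\tau)\sum w_iz_i\chi(y_i(\tau)),\end{aligned}\tag{4}$$

where $c_0$ depends only on the point and $c_1=\sum w_iu_iv_i$. Therefore

$$\Theta''(0)=2\sigma(c_0\rho+c_1)+V^2+\rho^2-\sigma^2+\Big\{\frac T2|Y|^2+\frac\kappa2\sum w_iz_iy_{i1}^2\Big\}.\tag{5}$$

When $\eta=0$ and $\sigma=\rho=0$, this is at least $\frac T2(1-\kappa_-)|Y|^2$ by (3). So every stationary $M$ is a nondegenerate local minimizer.

Along a curve $M^{1/2}e^{\tau Y}M^{1/2}$, each $z_i$ is a nonnegative combination of exponentials, hence log-convex, and $\ln\det$ is linear. Thus $\Theta$ is convex along these curves, which join any two positive definite matrices. It follows that the stationary point is unique, and Lemma 2.1 applies to $U$.

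*Second derivatives.* Let $E(\eta,\mu)$ be the minimum over $Y$ of the expression in braces in (5). It is a quadratic form. By the Cauchy–Schwarz inequality,

$$z_iy_{i1}^2\le4v_i^2+n_i(b_i-\mu)^2.\tag{6}$$

Taking $Y=0$ gives the first bound below. The second follows from (3), (6), $(b_i-\mu)^2\le2b_i^2+2\mu^2$ and $\kappa_-<1/2$:

$$E(0,1)\le\epsilon Td,\qquad E(\eta,\mu)\ge-2\kappa_-V^2-\epsilon Td\,\mu^2.$$

In particular $s^2U_{ss}=-1+E(0,1)<0$, so $U$ is strictly concave in $s$.

The function $\psi(t):=(1-(1-t)^{p/2})/p-t/2$ is convex or concave on $[0,1]$ and has $\psi(0)=\psi'(0)=0$. Hence $|\psi(t)|\le t|\psi(1)|=t\delta/2$. Since $U_s=\Theta_s$, we get

$$\Big|U_s+\frac{1-\|Ax\|_p^p}p-\frac1s\Big|=\Big|\sum z_i^{p/2}\psi(n_i/z_i)\Big|\le\frac{\delta Td}{2s}\le\frac1{2s}.$$

So the maximum over $s$ is attained if $\|Ax\|_p<1$, and the supremum is $+\infty$ if $\|Ax\|_p=1$. A supremum of continuous functions is lower semicontinuous. Together with homogeneity, this shows that $F\to+\infty$ at the boundary of $K_A$.

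From now on $\sigma$ and $Y$ are the values assigned to the direction $(\rho,\rho x+\eta)$ by Lemma 2.1. Put $\mathcal N^2:=V^2+\rho^2+\sigma^2$. By (2) and (5),

$$F''=V^2+\rho^2+E(\eta,\rho)+(1-E(0,1))\sigma^2\ge\min\{p-1,1-\epsilon Td\}\,\mathcal N^2.\tag{7}$$

In particular the Hessian of $F$ is positive definite.

*The size of $Y$.* Differentiating (5) with respect to $Y$, in the direction $Y$, gives

$$|Y|^2+\kappa\sum\lambda_ib_i^2\frac{n_i}{z_i}=-\kappa\sum\lambda_ib_i\frac{2u_iv_i-n_i\mu}{z_i}.$$

The left side is at least $|Y|^2/2$. By (3) and $(2u_iv_i-n_i\mu)^2\le z_i(4v_i^2+n_i\mu^2)$, the right side is at most $\epsilon|Y|(4V^2/T+d\mu^2)^{1/2}$. Since $\epsilon Td\mu^2\le\mathcal N^2$, we obtain $T|Y|^2\le16\epsilon(1+\epsilon)\mathcal N^2$. Therefore

$$T|Y|^3\le64\,\epsilon(1+\epsilon)^2\,T^{-1/2}\mathcal N^3.\tag{8}$$

*Third derivatives.* By Lemma 2.1 and (4),

$$F'''=3V^2(\sigma-\rho)+2(\sigma^3-\rho^3)-T\operatorname{tr}Y^3+R,$$

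$$R:=\kappa\sum w_iz_i\Big(\frac32\mu y_{i1}^2+3y_{i1}y_{i2}+\frac{\kappa-1}2y_{i1}^3\Big).$$

The first two terms of $F'''$ add up to $D(3\mathcal N^2-D^2)$ with $D:=\sigma-\rho$. As $|D|\le\sqrt2\,\mathcal N$, this is at most $2\mathcal N^3$ in absolute value.

To bound $R$, put $g_i:=|v_i|/\sqrt{n_i}+|b_i|+|\sigma|+|\rho|$. The formulas for $y_{i1}$ and $y_{i2}$ give

$$|y_{i1}|\le\min\{1,2\sqrt{n_i/z_i}\}\,g_i,\qquad z_i|y_{i2}|\le(n_i+2\sqrt{z_in_i})\,g_i^2.$$

So $z_i|\mu|y_{i1}^2$ and $z_i|y_{i1}|^3$ are at most $4n_ig_i^3$, and $z_i|y_{i1}y_{i2}|\le5n_ig_i^3$. Thus $|R|\le23\epsilon(1+\epsilon)T\sum\lambda_ig_i^3$. By (3) and $|b_i|\le|Y|$,

$$\sum\lambda_ig_i^3\le9\big(T^{-3/2}V^3+|Y|^3+2^{3/2}d\,\mathcal N^3\big).$$

Together with (8), this yields

$$|F'''|\le\big(2+14000(1+\epsilon)^4\epsilon\,(T^{-1/2}+Td)\big)\mathcal N^3.$$

By (7) we conclude that $|F'''|\le2\Gamma(F'')^{3/2}$.

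Finally, with $\omega:=\epsilon d^{1/3}$ we have $\epsilon Td=\omega/(1+2\omega)$, $\epsilon T^{-1/2}=\omega\sqrt{1+2\omega}$ and $p-1\ge1-2\omega$. Hence $\Gamma\le1+C'_p(\omega+\omega^{3/2})$ with $C_p'$ locally bounded in $p$. This gives the stated bound on $2\Gamma^2$. □

### 3.2 A barrier with an explicit leading constant

Proposition 3.1 has a large constant and is of no use when $p^*$ is large. Our second construction improves on the dimension bound for every fixed $p$, once $l$ is large. Define

$$c(p):=\alpha\max_{0\le z<1}z^2\Big(\alpha-\frac\beta{1-z}\Big).\tag{9}$$

Writing $y=1-z$, a positive value in (9) is at most $(1-y)^2(1-\beta/y)\le e^{-2y-\beta/y}$. Therefore

$$c(p)\le\exp\big(-\sqrt{8/p^*}\big).\tag{10}$$

For $p\neq2$ the maximizer satisfies $2\alpha(1-z)^2=\beta(2-z)$. For instance, $c(3)<0.013$ and $c(4)=3/64$.

**Proposition 3.2** *For each fixed $p$ we have $\limsup_{l\to\infty}\nu_{p,l}/l\le c(p)$.*

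**Proof:** The case $p=2$ is clear. By (B4) we may assume $p<2$, so that $\alpha=1/p>\beta$. Fix $0<\varepsilon\le1$.

*A function of one variable.* Let $k(u):=1+|u|$ for $|u|\ge\varepsilon$, and $k(u):=1+(u^2+\varepsilon^2)/(2\varepsilon)$ otherwise. Let $g$ be even with $g''=k^{-2}$. Since $k$ is $C^1$ and $|k'|\le1$, we have

$$|g'''|\le2(g'')^{3/2}.\tag{11}$$

Put

$$H(u):=\alpha u\,\big(\alpha ug''(u)-\beta g'(u)\big).$$

This function is positive for small $u>0$, and negative beyond a point that does not depend on $\varepsilon$. Let $u_*$ maximize $H$ between $0$ and its first positive zero, and put $H_*:=H(u_*)>0$. As $\varepsilon\to0$, $H$ converges locally uniformly on $[0,\infty)$ to $\alpha z^2(\alpha-\beta/(1-z))$, where $z=u/(1+u)$. Hence $\limsup_{\varepsilon\to0}H_*\le c(p)$.

Now redefine $g$ for $|u|>u_*$, keeping it even and $g,g'$ continuous, by requiring $H(u)=H_*$ there. Solving this linear differential equation gives

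$$g'(u)=c_1u^{p-1}-c_2/u\qquad(u\ge u_*),$$

where $c_2=H_*/\alpha>0$, and $c_1>0$ because $g'(u_*)>0$. As $H'(u_*)=0$, the new $H$ is $C^1$, and so the new $g$ is $C^3$.

For $u\ge u_*$ the function $u^2g''=c_1(p-1)u^p+c_2$ increases. The function $-ug'''/g''$ is a weighted mean of $2-p$ and $2$, and the weight of $2$ decreases. So $|g'''|/(g'')^{3/2}$ decreases there. Consequently $g''>0$, (11) and $0\le H\le H_*$ hold on all of $\mathbf R$.

*One coordinate.* Let $G(s,r,x):=g(s^\alpha r^{-\beta}x)$. Consider its derivatives at $(1,1,u)$ in the direction $(\sigma,\rho,\xi)$, and put

$$\zeta:=\sqrt{g''}\,\big(\xi-\beta\rho\,(u+g'/g'')\big).$$

Direct differentiation gives $G_{ss}=H(u)$. It also shows that the second derivative in the direction $(0,\rho,\xi)$ equals

$$\zeta^2+\rho^2\,\frac{\beta g'}{g''}\,(\alpha ug''-\beta g')\ \ge\ \zeta^2,\tag{12}$$

where the inequality uses $H\ge0$.

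The third derivative $G'''$ is a cubic form in $(\zeta,\sigma,\rho)$, and its $\zeta^3$ coefficient is $g'''/(g'')^{3/2}$. We claim that all its coefficients are bounded uniformly in $u$. For $|u|\le u_*$ this follows from continuity, and by symmetry it remains to treat $u>u_*$. There

$$G=\alpha c_1\,s\,r^{1-p}x^p-c_2(\ln x+\alpha\ln s-\beta\ln r)+\text{const}.$$

With $t:=\xi/u-\rho$ we find

$$G'''=c_1(p-1)u^p\big(3t^2(\sigma-\rho)+(p-2)t^3\big)-2c_2\big((t+\rho)^3+\alpha\sigma^3-\beta\rho^3\big).$$

Since $u^2g''=c_1(p-1)u^p+c_2$, this form has bounded coefficients in the variables $(u\sqrt{g''}\,t,\sigma,\rho)$. Moreover $\zeta-u\sqrt{g''}\,t=\rho\,c_2/(u\sqrt{g''})$ is a bounded multiple of $\rho$. This proves the claim. So, with $\theta:=|\sigma|+|\rho|$ and a constant $C$ depending only on $p$ and $\varepsilon$,

$$|G'''|\le2|\zeta|^3+C\theta(\zeta^2+\theta^2).\tag{13}$$

*The barrier.* Put $a:=(H_*+\varepsilon)l$, $b:=\varepsilon l$, and

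$$\Theta:=\sum_{i=1}^lG(s,r,x_i)-\alpha c_1sr+a\ln s-b\ln r,\qquad F(r,x):=\max_{s>0}\Theta.$$

As in Proposition 3.1, $F$ is logarithmically homogeneous, now with parameter $a+b$. We have $s^2\Theta_{ss}\le-\varepsilon l$, and $s\Theta_s\to a$ as $s\to0$. At $r=1$ and for all large $s$,

$$s\Theta_s=\alpha c_1s\,(\|x\|_p^p-1)+a-H_*\cdot\#\{i:x_i\ne0\}.$$

So the maximum is attained in the interior of $K_{p,l}$, and the supremum is $+\infty$ when $\|x\|_p=r=1$. As before, $F\to+\infty$ at the boundary.

Let $\sigma$ and $\rho$ be the relative velocities of $s$ and $r$ in Lemma 2.1. After rescaling each $x_i$ by the value of $s^\alpha r^{-\beta}$ at the given point, (12) and (13) apply to each summand. The bilinear term $sr$ contributes neither to (2) nor to the third derivative. Hence

$$F''\ge\sum\zeta_i^2+\varepsilon l(\sigma^2+\rho^2),$$

$$|F'''|\le2\Big(\sum\zeta_i^2\Big)^{3/2}+C\theta\Big(\sum\zeta_i^2+l\theta^2\Big)+2(a+b)\theta^3.$$

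Since $\theta^2\le2F''/(\varepsilon l)$, we get $|F'''|\le2(1+C'l^{-1/2})(F'')^{3/2}$ with $C'$ independent of $l$. Thus

$$\nu_{p,l}\le(1+C'l^{-1/2})^2(H_*+2\varepsilon)\,l.$$

Let $l\to\infty$ and then $\varepsilon\to0$. □

## 4 Lower bounds

Improving on [6], Pirau and Hildebrand [14] proved that

$$\nu_{p,l}\ge\max\{3/(1+\beta),\ 1+l^{\delta/2}\}\qquad(l\ge2).$$

Bubeck, Cohen, Lee and Li [3] studied the $\ell_p$ ball for $p>2$. For arbitrary barriers they obtained $\Omega(l^{1-2/p})$ and $l^{1/p}/(Cp\ln l)^{p/(p-2)}$. For barriers invariant under sign changes they obtained $l/(Cp\ln l)^{p/(p-2)}$.

We follow [3] in averaging over random signs, but assume no symmetry. The averaging is applied to a Moreau envelope of the barrier, whose Hessian is bounded from above.

### 4.1 The distance from 2

Let $F$ be a barrier with parameter $\nu$, and put $\gamma:=\nu-2$ and $\bar\gamma:=\min\{1,\gamma\}$. We first show that the third derivative of $F$ is $O(\gamma)$ in certain directions. The starting point is Hildebrand's bound on the cubic form [8], which is also integrated along curves in [14, 16].

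**Lemma 4.1** *Let $0\ne P\in K$, and let $n$ be a nonzero linear functional that is nonnegative on $K$ and has $n(P)=0$. If $w\in\operatorname{int}K$, $n(h)=0$ and $\langle h,P\rangle=0$, then*

$$|D^3F(w)[h,h,h]|\le62\,\bar\gamma\,\|h\|^3.$$

**Proof:** By (1) we may assume $\gamma\le1$, and also $h\neq0$. Let $k$ be a unit vector orthogonal to $w$. Applying (1) to $k-\theta w$ and using (B1), we get

$$D^3F[k,k,k]+6\theta+2\nu\theta^3\le2(1+\nu\theta^2)^{3/2}.$$

The choice $\theta=(\nu(\nu-1))^{-1/2}$ gives $D^3F[k,k,k]\le2\theta\gamma\le\sqrt2\,\gamma$, which is the bound of [8].

Let $\mathcal C$ be the trilinear form obtained by projecting the arguments of $D^3F$ orthogonally to $w$. A symmetric trilinear form on a Euclidean space has the same norm as its cubic form [2], so $\mathcal C$ has norm at most $\sqrt2\gamma$. By (B1),

$$\begin{aligned}D^3F[x,y,z]={}&\mathcal C[x,y,z]-\frac2\nu\big(\langle w,x\rangle\langle y,z\rangle+\langle w,y\rangle\langle x,z\rangle+\langle w,z\rangle\langle x,y\rangle\big)\\&+\frac4{\nu^2}\langle w,x\rangle\langle w,y\rangle\langle w,z\rangle.\end{aligned}\tag{14}$$

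Move the base point along $w(\tau):=w+\tau P$, $\tau\ge0$. Let $h(\tau):=h-j(\tau)P$ be orthogonal to $P$ at $w(\tau)$. Suppressing $\tau$, put

$$\pi:=\langle w,P\rangle,\qquad a:=\frac{\pi^2}{\|P\|^2},\qquad m:=\langle w,h\rangle,\qquad\mu:=\frac m{\|h\|}.$$

By (B3), $a\ge1$. If $n=\langle N,\cdot\rangle$, then $P$, $h$ and $N$ are mutually orthogonal. Bessel's inequality and (B2) therefore give $a+\mu^2\le\nu-1$. In particular $|\mu|\le1$ for all $\tau$.

Differentiating $\langle h,P\rangle=0$ gives $j'=D^3F[P,P,h]/\|P\|^2$. Also $m'=-\pi j'$ and $(\|h\|^2)'=D^3F[P,h,h]$. Inserting (14), we find

$$\frac{\mu'}\pi=\frac{3\nu-4a-2\mu^2}{\nu^2}\,\mu-\frac{\mathcal C[P,P,h]}{\|P\|^2\|h\|}-\frac{\mu\,\mathcal C[P,h,h]}{2\pi\|h\|^2}.$$

The coefficient of $\mu$ in the first term is at least $(4-\nu)/\nu^2\ge1/9$. The other two terms together are at most $\frac32\sqrt2\,\gamma$ in absolute value.

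Suppose $\mu(0)>20\gamma$. Then $\mu$ increases, and $\mu'\ge c\pi$ for all $\tau$ with a constant $c>0$. But $\pi'=-\|P\|^2\ge-\pi^2$, so $\int_0^\infty\pi\,d\tau=\infty$. This contradicts $|\mu|\le1$. The same argument applies to $-h$, so $|\mu(0)|\le20\gamma$. Now (14) gives $|D^3F[h,h,h]|\le(\sqrt2\gamma+3|\mu(0)|)\|h\|^3\le62\gamma\|h\|^3$. □

**Proposition 4.1** *For $l\ge2$, every barrier for $K_{p,l}$ satisfies $\gamma\bar\gamma^2\ge10^{-8}\delta^3(l-1)$.*

**Proof:** Assume $\delta>0$ and put $m:=l-1$. Let $n(r,x):=(r+x_1)/2$. For $\varepsilon>0$ parametrize the hyperplane $n=1$ by

$$w(t,z):=\big(1+\tfrac12\varepsilon^pt,\ 1-\tfrac12\varepsilon^pt,\ \varepsilon z\big),\qquad t\in\mathbf R,\ z\in\mathbf R^m.$$

Then $P:=\partial w/\partial t$ lies in $K_{p,l}$, and $n(P)=0$. Let $S:=\{(t,z):w(t,z)\in K_{p,l}\}$. On $S$ we have $t\ge0$. For $y\in\mathbf R^m$ and $s>0$ define

$$q_y(t,z):=t+\tfrac12|y-z|^2,\qquad f_\varepsilon(y):=\min_Sq_y,\qquad\Phi_s(y):=\min_{\operatorname{int}S}\{F(w(t,z))+s\,q_y(t,z)\}.$$

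By convexity and homogeneity, $F$ decreases at most logarithmically at infinity. So the last minimum is attained, at a unique point $w=w(t,z)$.

*Smoothness of $\Phi_s$.* By Lemma 2.1,

$$D^2\Phi_s[v,v]=\min_{\dot t,\dot z}\{\|\dot w\|^2+s|v-\dot z|^2\}\le s|v|^2,$$

and $D^3\Phi_s[v,v,v]=D^3F[\dot w,\dot w,\dot w]$ for the minimizing $\dot w$. This vector satisfies $n(\dot w)=0$ and, by optimality in $\dot t$, also $\langle\dot w,P\rangle=0$. So Lemma 4.1 gives

$$|D^3\Phi_s[v,v,v]|\le62\,\bar\gamma\,s^{3/2}|v|^3.\tag{15}$$

*Dependence on $s$.* We have $\partial_s\Phi_s(y)=q_y(t,z)$ at the minimizer. Optimality in $t$ gives $\langle w,P\rangle=s$. By (B3) and (B2), $(t-1/s,z)\in S$. Hence $q_y(t,z)\ge f_\varepsilon(y)+1/s$.

Next let $(t',z')\in S$ and $w':=w(t',z')$. Convexity of $q_y$ and optimality give

$$s\big(q_y(t,z)-q_y(t',z')\big)\le DF(w)[w'-w]=\nu-\langle w,w'\rangle.$$

By (B2) and (B3), $1=n(w')\le\|N\|\,\|w'\|\le\langle w,w'\rangle$. Altogether,

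$$\frac1s\le\partial_s\Phi_s-f_\varepsilon\le\frac{1+\gamma}s.$$

Put $G:=(\Phi_{2s}-\Phi_s)/s$. Then $G-f_\varepsilon$ takes its values in an interval of length $\gamma\ln2/s$. By (15), the third derivatives of $G$ in unit directions are at most $240\bar\gamma\sqrt s$ in absolute value.

*Two random points.* Let $X$ have independent symmetric coordinates equal to $\pm2$. Let $X'$ have independent symmetric coordinates equal to $\pm4$ with total probability $1/4$, and to $0$ otherwise. The first two moments agree, and the absolute third moments are $8$ and $16$.

Following Lindeberg [11], exchange the coordinates one at a time and expand $G$ to second order in the exchanged coordinate. This gives $|\mathbb EG(X)-\mathbb EG(X')|\le960\,m\bar\gamma\sqrt s$. Therefore

$$|\mathbb Ef_\varepsilon(X)-\mathbb Ef_\varepsilon(X')|\le\frac{\gamma\ln2}s+960\,m\bar\gamma\sqrt s.\tag{16}$$

Now let $\varepsilon\to0$. Since $(0,0)\in S$, only $0\le t\le|y|^2/2$ matters in the definition of $f_\varepsilon(y)$. In this range $S$ is described by $\|z\|_p^p\le pt(1+o(1))$, uniformly. Hence

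$$f_\varepsilon(y)\to\sum_i\phi(y_i),\qquad\phi(u):=\min_z\{|z|^p/p+(u-z)^2/2\}.$$

For $u>0$ the minimizer satisfies $u=z+z^{p-1}$, and $(\phi(u)/u^2)'=(1-2/p)z^p/u^3$. If $u\ge2$, then $z\ge1$. Thus

$$|\phi(2)-\phi(4)/4|\ge4\delta\int_2^4u^{-3}du=\frac{3\delta}8.$$

So (16) implies, for all $s>0$,

$$\frac38\,\delta m\le\frac{\gamma\ln2}s+960\,m\bar\gamma\sqrt s.$$

This forces $\gamma>0$. Choosing $\sqrt s=\delta/(3840\bar\gamma)$ gives $\delta^3m\le8\ln2\cdot3840^2\,\gamma\bar\gamma^2\le10^8\gamma\bar\gamma^2$. □

### 4.2 The distance from the dimension

For large $p$ the $\ell_p$ ball resembles a cube, and each coordinate should contribute almost one unit to the parameter. The difficulty is that in high dimension a single coordinate can move far beyond the face of that cube. The next lemma is linear in $g$, so it can be averaged over random points, and the faces need only be located on average.

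**Lemma 4.2** *Let $0<\omega\le1/2$ and $s:=\omega^{-4}$. Let $g$ be $C^3$ on $\mathbf R$, with $0<g''\le s$ and $|g'''|\le2(g'')^{3/2}$. Put*

$$m:=g'(1-\omega)-g'(0),\qquad a:=1+\omega-\frac{g'(1+\omega)-g'(0)}s.$$

*Then $(1+\omega^2)\,\omega m\ge1-4\omega-(a-1)/\omega$.*

**Proof:** The function $k:=(g'')^{-1/2}$ is $1$-Lipschitz, and $k\ge\omega^2$. Let $h:=k(1-\omega)$. Then $k(1-\omega-t)\le h+t$ and $k(1-\omega+t)\ge\max\{\omega^2,h-t\}$ for $t\ge0$. Integrating $g''=k^{-2}$ gives

$$m\ge\frac1h-2,\qquad\frac{g'(1+\omega)-g'(1-\omega)}s\le\omega^2+\max\{0,\,2\omega-h+\omega^2\}.$$

The second inequality shows that $\Delta:=a-1+2\omega^2+m/s$ is at least $\min\{\omega,h-\omega\}$. We claim that

$$\omega m\ge1-2\omega-\Delta/\omega.$$

If $\Delta\ge\omega$, this holds because $m\ge0$. Otherwise $h\le\omega+\Delta$, and

$$\omega m\ge\frac\omega h-2\omega\ge2-\frac h\omega-2\omega\ge1-2\omega-\frac\Delta\omega.$$

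Substituting the definition of $\Delta$ in the claim proves the lemma. □

**Proposition 4.2** *For all $l$ and $p$ we have $\nu_{p,l}\ge(1-10\sqrt{\ln p^*/p^*})\,l$.*

**Proof:** By (B4) we may assume $p=p^*$. Put $\omega:=\sqrt{\ln p/p}$. We may assume $\omega<1/10$, and then $\ln p\ge1$. Let $F$ be a barrier with parameter $\nu$, let $s:=\omega^{-4}$, and define

$$\Phi(y):=\min_x\big\{F(l^{1/p},x)+\tfrac s2|x-y|^2\big\},\qquad y\in\mathbf R^l.$$

The minimizer $x=x(y)$ satisfies $\sum|x_i|^p<l$, and

$$v:=\nabla\Phi(y)=s(y-x)=\nabla_xF(l^{1/p},x).$$

By Lemma 2.1, as in the previous proof, the restriction of $\Phi$ to any line parallel to a coordinate axis satisfies the assumptions of Lemma 4.2.

Let $y$ have independent symmetric coordinates, with $|y_i|=1+\omega$ with probability $\omega^4$ and $|y_i|=1-\omega$ otherwise. Let $\sigma$ be the vector of signs of $y$. Then $(l^{1/p},\sigma)\in K_{p,l}$, so (B1) and (B3) give

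$$\nu\ge v^T(\sigma-x)=v^T(\sigma-y)+\frac{|v|^2}s\ge\sum_i\sigma_iv_i\,(1-|y_i|).\tag{17}$$

Define the averages

$$\bar m:=\frac1l\sum_i\mathbb E\big[\sigma_iv_i\ \big|\ |y_i|=1-\omega\big],\qquad\bar a:=\frac1l\sum_i\mathbb E\big[\sigma_ix_i\ \big|\ |y_i|=1+\omega\big].$$

Fix all coordinates except the $i$th, and let $g(t)$ be the resulting restriction of $\Phi$. Apply Lemma 4.2 to $g(t)$ and to $g(-t)$, and take the mean of the two inequalities. The terms $g'(0)$ cancel. Averaging over the other coordinates and over $i$ gives

$$(1+\omega^2)\,\omega\bar m\ge1-4\omega-(\bar a-1)/\omega.$$

By Jensen's inequality and $\sum|x_i|^p<l$,

$$\bar a\le(\omega^{-4})^{1/p}\le e^{2\omega^2}\le1+3\omega^2.$$

Hence $(1+\omega^2)\omega\bar m\ge1-7\omega$. Also $g''\le s$ implies $\mathbb E[\sigma_iv_i\mid|y_i|=1+\omega]\le s(1+\omega)\le2s$. Taking expectations in (17), we conclude that

$$\frac\nu l\ge(1-\omega^4)\,\omega\bar m-2s\omega^5\ge(1-\omega^2)(1-7\omega)-2\omega\ge1-10\omega.\qquad\square$$

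## 5 The optimal parameter

The four propositions combine as follows.

**Theorem 5.1** *There is an absolute constant $C$ such that the following holds for all $1<p<\infty$.*

1. *For all $l\ge2$,*
$$C^{-1}\big(\delta l^{1/3}+\delta^3l\big)\le\nu_{p,l}-2\le C\big(\delta l^{1/3}+\delta^3l\big).$$
2. *For every matrix $A$ with full column rank $d$, and any number of rows,*
$$\nu(K_A)\le2+C\big(\delta d^{1/3}+\delta^3d\big).$$
3. *With $c(p)$ given by (9),*
$$1-10\sqrt{\frac{\ln p^*}{p^*}}\ \le\ \inf_{l\ge2}\frac{\nu_{p,l}}l\ \le\ \limsup_{l\to\infty}\frac{\nu_{p,l}}l\ \le\ c(p)\ \le\ \exp\Big(-\sqrt{\frac8{p^*}}\Big).$$

**Proof:** For $3/2\le p\le3$, part 2 is Proposition 3.1, after zero rows are deleted. For other $p$ we have $\delta>1/3$, and $\nu(K_A)\le d+1\le2+27\delta^3d$ by [5, 7]. Taking $A=I$ gives the upper bound in part 1.

Since $\gamma\bar\gamma^2=\min\{\gamma,\gamma^3\}$, Proposition 4.1 gives $\gamma\ge\max\{B,B^{1/3}\}$ with $B:=10^{-8}\delta^3(l-1)$. This is the lower bound in part 1.

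Part 3 consists of Propositions 4.2 and 3.2 and inequality (10). □

By part 1, $\nu_{p,l}\to2$ if and only if $|1-2/p|\,l^{1/3}\to0$. In this range the bound of [14] gives an excess over $2$ of order $\delta\ln l$, whereas the true order is $\delta l^{1/3}$. Our constants are not optimized, and for small $l$ the bounds of [14] are numerically stronger.

By part 3, for $p=4$ the parameter $4l+1$ of [1] and the dimension bound $l+1$ are replaced by $(3/64+o(1))\,l$. For each fixed $p$ the dimension bound can be lowered by a constant factor once $l$ is large. Nevertheless $\nu_{p,l}/l\to1$ whenever $l\to\infty$ and $p^*\to\infty$, at any relative rate.

The lower bounds also hold for the lifted cone used in [1],

$$\Big\{(r,t,x):\ t\ge0,\ \sum t_i\le r,\ |x_i|\le t_i^{1/p}r^{1-1/p}\Big\}.$$

Indeed, the dual of $K_{p,l}$ is a linear section of the dual of this cone through its interior, so (B4) applies.

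Finally, suppose $(P)$ is strictly feasible. Let $d_j$ be the rank of $[A^j\ b^j]$ and $\delta_j:=|1-2/p_j|$. Adding the barriers from part 2 gives the total parameter $O(k+\sum_j\delta_j^3d_j)$, whatever the numbers of rows. This controls the number of Newton steps. We have not analyzed the cost of evaluating the barriers.

## 6 Conclusion

We have determined the excess over $2$ of the optimal barrier parameter of the $p$-order cone, up to absolute constants, for all $1<p<\infty$ and $l\ge2$. The upper bound extends to constraints $\|Ax\|_p\le r$ with the rank in place of $l$. We have also shown that, when first $l\to\infty$ and then $p^*\to\infty$, the relative gap to the dimension bound has order between $(p^*)^{-1/2}$ and $(\ln p^*/p^*)^{1/2}$.

The factor $\sqrt{\ln p^*}$ between these two bounds remains open, as does the exact leading constant for fixed $p\neq2$. In particular, we do not claim that $c(p)$ is optimal.
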